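\documentclass[11pt,twoside]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\newcommand{\DD}{\,{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\Log}{{\rm Log}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}\,}
\newcommand{\sinc}{{\rm sinc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp convergence rates of Laplace-transform based estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability $\PP(Y\le w)$ is to be estimated from $n$ independent copies of $X$, when a known mapping links the Laplace transforms of the nonnegative random variables $X$ and $Y$. Den Boer and Mandjes bounded the expected absolute error of a plug-in estimator by $O(n^{-1/2}\log n)$. Under weaker assumptions we obtain $O(n^{-1/2}\log\log n)$ for $w$ outside a set of Hausdorff dimension zero. We show that no estimator can lower the iterated logarithm or dispense with the exceptional set. At a prescribed $w$, and for Lipschitz mappings, a bias-corrected estimator replaces $\log n$ by an explicit functional of the concentration function of $X$. This functional is $o(\log n)$ exactly when $X$ has no atoms, it is of order $\sqrt{\log n}$ when $X$ has a bounded density, and the dependence on it is minimax optimal. For mappings with a suitable first-order expansion the error is $O(n^{-1/2})$. This last case covers workload estimation in an M/G/1 queue and decompounding.
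\end{abstract}

\section{Introduction}\label{sec:intro}
We study the following indirect estimation problem. A sample $X_1,\dots,X_n$ is drawn from the law of a nonnegative random variable $X$. The target is the distribution function $F^Y$ of another nonnegative random variable $Y$, evaluated at $w>0$. All that connects the two is a known mapping $\Psi$ that sends the Laplace transform of $X$ to that of $Y$.

Den Boer and Mandjes \cite{dBM} apply $\Psi$ to the empirical Laplace transform and insert the outcome into a truncated inversion integral. Their main theorem assumes that $F^Y$ is smooth and that $\Psi$ satisfies a Lipschitz-type condition. It states that the expected absolute error, which we call the risk, is $O(n^{-1/2}\log n)$. This leaves open how much of the logarithm is needed.

Our main contribution answers this question. Under assumptions weaker than those of \cite{dBM}, a slightly modified plug-in estimator has risk
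\[ O(n^{-1/2}\log\log n) \]
for $w$ outside a set of Hausdorff dimension zero (Theorem \ref{thm:main}). For almost every $w$ this requires no smoothness of $F^Y$ at all, and after integration over $w$ the risk is $O(n^{-1/2})$. The result is sharp. There is a single model, satisfying all assumptions of \cite{dBM}, in which every estimator loses a factor $\log\log n$ on a set of positive measure and a factor $\log n$ at a given point (Theorem \ref{thm:lower1}).

An improvement at a \emph{prescribed} point therefore needs more information on $\Psi$, and we give two results of this kind. If $\Psi$ is Lipschitz at each frequency, a bias-corrected estimator has risk $O(n^{-1/2}R_n(X))$, where $R_n(X)$ is an explicit quantity that ranges from order $\sqrt{\log n}$ to order $\log n$ according to how concentrated $X$ is (Theorem \ref{thm:lip}). A lower bound matches this over the whole range (Theorem \ref{thm:lower2}). If $\Psi$ has a suitable first-order expansion, the plug-in estimator has risk $O(n^{-1/2})$ and is asymptotically normal (Theorem \ref{thm:diff}). Both applications treated in \cite{dBM} are of the latter type.

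\vspace{2mm}

{\it Literature.} Three lines of work are relevant. The first concerns general mappings $\Psi$. Here the bound of \cite{dBM} is, to our knowledge, the best available. Its decompounding version is used unchanged in recent work of Jacobovic and Kobzantsev \cite{JK}, whose rate inherits the logarithm from it.

The second line treats particular mappings. Limit theorems at rate $n^{-1/2}$ were proved by Buchmann and Gr\"ubel \cite{BG} and Coca \cite{Coca} for decompounding, by Nickl and Rei\ss\ \cite{NR} for L\'evy measures, and by Pitts \cite{Pitts} for waiting times when individual service and interarrival times are observed. For deconvolution of distribution functions see \cite{DGJ,HL}; Hall and Lahiri \cite{HL} show that the rate there can depend on the point. Theorem \ref{thm:diff} uses the same linearization idea as these limit theorems. Theorems \ref{thm:main} and \ref{thm:lip} concern mappings that need not admit any linearization.

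The third line concerns nonsmooth functionals. That bias correction can gain logarithmic factors is known from Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}, who also prove lower bounds by comparing two mixtures; see \cite{CC,ZLZ} for more general additive functionals. Our correction runs the heat equation backwards on a bounded frequency range. This device is used by Zhou and Li \cite{ZL}, who trace it to Kolmogorov. The additional difficulties here are that the errors at different frequencies are dependent, in a way governed by the unknown law of $X$, and that lower bounds must be built from genuine Laplace transforms. Drawing the parameter at random to get a lower bound at one fixed distribution is a known method; see Antos and Lugosi \cite{AL}.

\vspace{2mm}

{\it Organization.} Section \ref{sec:method} defines the estimators, Section \ref{sec:rates} proves the upper bounds, and Section \ref{sec:lower} proves the lower bounds. The applications are in Section \ref{sec:appl}. Auxiliary lemmas are collected in Section \ref{sec:aux}, and Section \ref{sec:disc} concludes.

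\vspace{2mm}

{\it Notation.} We fix $c>0$ and always write $s=c+\I y$ with $y\in\R$. We put $\tilde X(s):=\E[e^{-sX}]$ and $\tilde X_n(s):=n^{-1}\sum_{i=1}^n e^{-sX_i}$, so that $\E|\tilde X_n(s)-\tilde X(s)|^2\le 1/n$. The concentration function of a probability measure $\mu$ is $Q_\mu(u):=\sup_x\mu([x,x+u])$, and $Q_X$ is that of the law of $X$. By $\mathcal M$ we denote the algebra of functions $s\mapsto\int_{[0,\infty)}e^{-sx}\mu({\rm d}x)$, with $\mu$ a signed Radon measure such that $\int e^{-cx}|\mu|({\rm d}x)<\infty$.

We also fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Then $\chi(t)=\int K(x)e^{\I tx}\DD x$ for a real, even Schwartz function $K$ with $\int K=1$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

\section{Laplace-transform based estimators}\label{sec:method}
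Let $\mathcal X$ be a collection of nonnegative random variables, and let $\Psi$ assign a complex-valued function of $s$ to the Laplace transform of each of them. The unknown $X\in\mathcal X$ satisfies $\Psi\tilde X=\tilde Y$. We invert transforms by the tapered Bromwich integral
\[ I_n[g](w):=\int_\R\gamma_n(y,w)\,g(s)\DD y,\qquad \gamma_n(y,w):=\chi\Big(\frac y{\sqrt n}\Big)\frac{e^{sw}}{2\pi s}. \]
Its error on the true transform is denoted by $\beta_n(w):=|I_n[\tilde Y](w)-F^Y(w)|$.

Let $D_0:=[-1,1]$ and $D_j:=\{y:2^{j-1}<|y|\le2^j\}$ for $j\ge1$, and let $I_{n,j}$ be the above integral restricted to $D_j$. It vanishes for $j>J_n:=\lceil\log_2\sqrt n\rceil$, and for all $j$,
\begin{equation}\label{eq:gamma}
\int_{D_j}|\gamma_n(y,w)|\DD y\le Ce^{cw},\qquad \int_{D_j}|\gamma_n(y,w)|^2\DD y\le Ce^{2cw}2^{-j}.
\end{equation}

{\it The plug-in estimator.} Let $E_n$ be an event, determined by the sample, on which $(\Psi\tilde X_n)(s)$ is defined for $|y|\le\sqrt n$, jointly measurable, and integrable in $y$. With $\Pi(z):=\min\{1,\max\{0,\Re z\}\}$, we set
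\[ F^Y_n(w):=\Pi\big(I_n[\Psi\tilde X_n](w)\big)\ \text{ on }E_n,\qquad F_n^Y(w):=0\ \text{ otherwise}. \]
Apart from the taper and the projection $\Pi$, this is the estimator of \cite{dBM}. Its \emph{dyadic} version is updated only when the sample size doubles:
\[ F_n^\circ(w):=F^Y_{2^k}(w)\qquad\text{for }2^k\le n<2^{k+1}. \]

{\it The bias-corrected estimator.} This estimator takes a constant $\kappa_2\ge0$ as input. Let $\mathcal X_0$ consist of those $X'\in\mathcal X$ for which $\Psi\tilde X'$ is the Laplace transform of a nonnegative random variable. Following McShane's extension formula, define $G(s,z)$ for $z\in\C$ by
\[ \Re G(s,z):=\inf_{X'\in\mathcal X_0}\big\{\Re(\Psi\tilde X')(s)+\kappa_2|z-\tilde X'(s)|\big\}, \]
and likewise for the imaginary part. Both parts are upper semicontinuous, so $G$ is Borel. Moreover, $G(s,\cdot)$ is $2\kappa_2$-Lipschitz and $G(s,0)$ is bounded.

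Identify $\C$ with $\R^2$, and let $n\ge2$ and $m:=\lfloor n/2\rfloor$. We use $X_{m+1},\dots,X_{2m}$ as a pilot sample. Let $\hat Q$ be the concentration function of its empirical law, and let $\hat\Sigma(s)$ be the $2\times2$ covariance matrix of $e^{-sX}$ under that law. Put
\[ \hat q_j:=\max\{\hat Q(2^{-j}),2^{-j/2}\},\qquad L_j:=\tfrac12\sqrt{\log(e/\hat q_j)}. \]
For $L>0$ and a symmetric matrix $S$, consider the real, even Schwartz function
\begin{equation}\label{eq:kernel}
K_{L,S}(v):=\frac1{(2\pi)^2}\int_{\R^2}e^{\I\xi\cdot v}\,\chi(|\xi|/L)\,e^{\xi^{\top}S\xi/2}\DD\xi,\qquad v\in\R^2.
\end{equation}
For $y\in D_j$ let
\[ \Phi_s(z):=\int_{\R^2}G(s,z-v/\sqrt m)\,K_{L_j,\hat\Sigma(s)}(v)\DD v. \]
The estimator is
\[ F_n^\star(w):=\Pi\Big(\int_\R\gamma_n(y,w)\,\Phi_s(\tilde X_m(s))\DD y\Big). \]
The factor $e^{\xi^\top S\xi/2}$ undoes the smoothing of $G$ caused by sampling noise. A larger $L_j$ gives less bias and more variance, and $\hat q_j$ measures how much of that variance survives integration over $D_j$.

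\section{Main results: convergence rates}\label{sec:rates}
The first result uses the following assumptions.
\begin{itemize}
\item[(A1)] There are events $A_n\subset E_n$ with $\PP(A_n^{\mathfrak c})\le\kappa_1n^{-1/2}$.
\item[(A2)] There is a $\kappa_0$ such that $|F^Y(v)-F^Y(w)|\le\kappa_0|v-w|$ for all $v\in\R$.
\item[(A3)] There are random variables $Z_n\ge0$ with $\E[Z_n]\le\kappa_3n^{-1/2}$ such that, for $|y|\le\sqrt n$, almost surely on $A_n$,
\[ |(\Psi\tilde X_n)(s)-(\Psi\tilde X)(s)|\le\kappa_2|\tilde X_n(s)-\tilde X(s)|+Z_n. \]
\end{itemize}
Assumption (A1) is as in \cite{dBM}. In (A3) that paper bounds $\E[Z_n^p]$ for all $p\in(1,2)$, which implies our condition by Fatou's lemma. In place of (A2) it requires $F^Y$ to be continuously differentiable on $[0,\infty)$ and twice differentiable at $w$. Our (A2) holds as soon as $F^Y$ is differentiable at $w$. By Lebesgue's theorem it thus holds at almost every $w$, for any $Y$.

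\begin{theorem}\label{thm:main}
Assume (A1) and (A3).
\begin{itemize}
\item[(i)] There is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that
\[ \E|F_n^\circ(w)-F^Y(w)|=O(n^{-1/2}\log\log n) \]
for every $w\in(0,\infty)\setminus\mathcal E$ at which (A2) holds, and hence for almost every $w>0$.
\item[(ii)] For every $w_1>0$, we have $\int_0^{w_1}\E|F^Y_n(w)-F^Y(w)|\DD w=O(n^{-1/2})$.
\item[(iii)] At every $w>0$ at which (A2) holds, $\E|F^Y_n(w)-F^Y(w)|=O(n^{-1/2}\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
In Step 1 we split the error into frequency blocks. In Step 2 we bound the average of each block against an arbitrary measure, and in Step 3 we choose that measure.

{\bf Step 1.} Let $\Delta_n:=\Psi\tilde X_n-\tilde Y$ on $A_n$, and $\Delta_n:=0$ elsewhere. Define the continuous functions
\[ u_{n,j}(w):=\sqrt n\,e^{-cw}\,\E\big|I_{n,j}[\Delta_n](w)\big|,\qquad U_n:=\sum_{j=0}^{J_n}u_{n,j}. \]
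The map $\Pi$ is $1$-Lipschitz and fixes $F^Y(w)$, and the error never exceeds one. Hence
\begin{equation}\label{eq:split}
\E|F_n^Y(w)-F^Y(w)|\le\kappa_1n^{-1/2}+\beta_n(w)+e^{cw}n^{-1/2}U_n(w).
\end{equation}
By Lemma \ref{lem:bias}, $\beta_n(w)=O(n^{-1/2})$ under (A2), and $\int_0^{w_1}\beta_n=O(n^{-1/2})$ always. It remains to bound $U_n$.

{\bf Step 2.} From (A3), the inequalities of Minkowski and Jensen, and \eqref{eq:gamma},
\[ \E\Big[\Big(\int_{D_j}|\gamma_n(y,0)\Delta_n(s)|^2\DD y\Big)^{1/2}\Big]\le C(\kappa_2+\kappa_3)\,n^{-1/2}2^{-j/2}. \]
Now $e^{-cw}I_{n,j}[\Delta_n](w)=\int_{D_j}\gamma_n(y,0)\Delta_n(s)e^{\I yw}\DD y$. We apply the Cauchy--Schwarz inequality and Lemma \ref{lem:sieve} with $T=2^j$ to each realization, and then take expectations. This shows that, for every probability measure $\mu$ on $(0,\infty)$,
\begin{equation}\label{eq:block}
\int u_{n,j}\DD\mu\le C_0\sqrt{Q_\mu(2^{-j})},
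\end{equation}
where $C_0$ does not depend on $n$, $j$ or $\mu$.

{\bf Step 3.} Point masses in \eqref{eq:block} give $u_{n,j}\le C_0$ everywhere, which proves (iii). The uniform law on $(0,w_1)$ has $Q_\mu(2^{-j})\le2^{-j}/w_1$, so the bounds \eqref{eq:block} are summable in $j$. This proves (ii).

For (i), consider the Borel set
\[ \mathcal E:=\Big\{w>0:\ \limsup_{k\to\infty}U_{2^k}(w)/\log k=\infty\Big\}. \]
Outside $\mathcal E$ the asserted rate follows from \eqref{eq:split}. Suppose that $\mathcal E$ has dimension larger than some $\alpha>0$. By Frostman's lemma \cite[Theorem 8.8]{Mattila}, it then carries a probability measure $\mu$ with $Q_\mu(u)\le Cu^\alpha$ for all $u>0$. With $j_k:=\lceil(4/\alpha)\log_2k\rceil$, inequality \eqref{eq:block} gives
\[ \int\sum_{k\ge1}\sum_{j>j_k}u_{2^k,j}\DD\mu\le C\sum_{k\ge1}2^{-\alpha j_k/2}\le C\sum_{k\ge1}k^{-2}<\infty. \]
For $\mu$-almost every $w$ we conclude that $U_{2^k}(w)\le C_0(j_k+1)+o(1)=O(\log k)$. This contradicts $\mu(\mathcal E)=1$.
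\end{proof}

We now fix $w>0$. The next assumption is the inequality of (A3) with $Z_n=0$, imposed between any two candidates for the true law.
\begin{itemize}
\item[(A4)] For all $X',X''\in\mathcal X_0$ and $y\in\R$, we have $|(\Psi\tilde X')(s)-(\Psi\tilde X'')(s)|\le\kappa_2|\tilde X'(s)-\tilde X''(s)|$.
\end{itemize}
It implies $G(s,\tilde X(s))=\tilde Y(s)$. The rate is governed by
\[ R_n(X):=\sum_{j=0}^{J_n}\frac1{\sqrt{\log(e/q_j)}},\qquad q_j:=\max\{Q_X(2^{-j}),2^{-j/2}\}. \]
Since $2^{-j/2}\le q_j\le1$, the order of $R_n(X)$ lies between $\sqrt{\log n}$ and $\log n$. The numbers $q_j$ decrease to $\max_x\PP(X=x)$, so $R_n(X)=o(\log n)$ if and only if $X$ has no atoms. If the distribution function of $X$ is H\"older continuous of any positive order, then $q_j$ decays geometrically and $R_n(X)=O(\sqrt{\log n})$.

\begin{theorem}\label{thm:lip}
Assume (A2) and (A4). There is a constant $C$, depending only on $c,w,\kappa_0,\kappa_2$ and $\chi$, such that for all $n\ge2$,
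\[ \E|F_n^\star(w)-F^Y(w)|\le C\,n^{-1/2}R_n(X). \]
\end{theorem}
\begin{proof}
Write $T_j:=\int_{D_j}\gamma_n(y,w)\Phi_s(\tilde X_m(s))\DD y$ for $0\le j\le J_n$, and let $\E'$ denote expectation given the pilot sample. We control the pilot, then the bias of $T_j$, then its variance.

{\bf Step 1.} Both $q_j$ and $\hat q_j$ are at least $n^{-1/4}/2$. In particular,
\[ M_j:=e^{L_j^2}=(e/\hat q_j)^{1/4}\le Cn^{1/16}. \]
Let $\mathcal G$ be the event that the empirical distribution function of the pilot is uniformly within $t:=n^{-1/4}/8$ of that of $X$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\PP(\mathcal G^{\mathfrak c})\le2e^{-2mt^2}\le Cn^{-1/2}$. On $\mathcal G$ we have $|\hat q_j-q_j|\le2t\le q_j/2$, and so
\begin{equation}\label{eq:pilot}
L_j^{-1}+M_j\sqrt{q_j}\le\frac C{\sqrt{\log(e/q_j)}}+Cq_j^{1/4}\le\frac C{\sqrt{\log(e/q_j)}}.
\end{equation}

{\bf Step 2.} Let $\Sigma(s)$ be the covariance matrix of $e^{-sX}$. As $|e^{-sX}|\le1$, the trace of $\hat\Sigma(s)$ is at most one, and $\E\|\hat\Sigma(s)-\Sigma(s)\|\le Cm^{-1/2}$ uniformly in $s$. Lemma \ref{lem:heat}(ii) gives, for $y\in D_j$,
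\[ \big|\E'[\Phi_s(\tilde X_m(s))]-\tilde Y(s)\big|\le\frac C{L_j\sqrt m}+CM_j\Big(\frac{\|\hat\Sigma(s)-\Sigma(s)\|}{\sqrt m}+\frac1m\Big). \]
By \eqref{eq:gamma} and \eqref{eq:pilot},
\begin{equation}\label{eq:biasT}
\E\Big[\big|\E'[T_j]-I_{n,j}[\tilde Y](w)\big|\,{\bf 1}_{\mathcal G}\Big]\le\frac{Cn^{-1/2}}{\sqrt{\log(e/q_j)}}+Cn^{-15/16}.
\end{equation}

{\bf Step 3.} Define $T_j^-$ like $T_j$, with $\tilde X_m(s)$ replaced by $\tilde X_m(s)-e^{-sX_1}/m$. It does not depend on $X_1$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and the symmetry of $T_j$ in $X_1,\dots,X_m$ give
\[ \E'|T_j-\E'[T_j]|^2\le m\,\E'|T_j-T_j^-|^2. \]
By Taylor's formula, Lemma \ref{lem:heat}(i) and \eqref{eq:gamma},
\[ T_j-T_j^-=\frac{e^{-cX_1}}m\int_{D_j}\gamma_n(y,w)\big(b_1(y)e^{-\I yX_1}+b_2(y)e^{\I yX_1}\big)\DD y+O(M_jm^{-3/2}). \]
Here $b_1(y)$ and $b_2(y)$ are the derivatives $\partial_z\Phi_s$ and $\partial_{\bar z}\Phi_s$ at $\tilde X_m(s)-e^{-sX_1}/m$. They are bounded by $CM_j$ and do not depend on $X_1$. We integrate over $X_1$ first, using Lemma \ref{lem:sieve} with $\mu$ the law of $\pm X$, together with \eqref{eq:gamma}. The result is
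\begin{equation}\label{eq:varT}
\E'|T_j-\E'[T_j]|^2\le CM_j^2\Big(\frac{Q_X(2^{-j})}m+\frac1{m^2}\Big)\le\frac{CM_j^2q_j}n.
\end{equation}

{\bf Step 4.} Summing over $j$ and using \eqref{eq:pilot}--\eqref{eq:varT}, we bound the risk by
\[ \PP(\mathcal G^{\mathfrak c})+\beta_n(w)+Cn^{-1/2}R_n(X)+C(J_n+1)n^{-15/16}. \]
The claim follows from Lemma \ref{lem:bias} and $R_n(X)\ge1$.
\end{proof}

Finally, the logarithm disappears entirely if $\Psi$ can be linearized.
\begin{itemize}
\item[(A5)] There are a real function $h$ with $\E[h(X)^2]<\infty$, a bounded measurable function $a$, and $b\in\mathcal M$, such that on $A_n$, with $h_n:=n^{-1}\sum_{i=1}^nh(X_i)$,
\[ \Psi\tilde X_n-\tilde Y=a\,(\tilde X_n-\tilde X)+b\,(h_n-\E[h(X)])+\varrho_n, \]
where $\sup_{|y|\le\sqrt n}\E[|\varrho_n(s)|{\bf 1}_{A_n}]=o(n^{-1/2}/\log n)$. Moreover, either $a\in\mathcal M$ or $\sum_{j\ge0}Q_X(2^{-j})^{1/2}<\infty$.
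\end{itemize}

\begin{theorem}\label{thm:diff}
Assume (A1), (A2) and (A5). Then $\E|F_n^Y(w)-F^Y(w)|=O(n^{-1/2})$. If in addition $F^Y$ is differentiable at $w$ and $0<F^Y(w)<1$, then $\sqrt n\,(F_n^Y(w)-F^Y(w))$ converges in distribution to a centered (possibly degenerate) normal law.
\end{theorem}
\begin{proof}
Let $e_x(s):=e^{-sx}$ and $\psi_n(x):=I_n[a\,e_x](w)+h(x)I_n[b](w)$. On $A_n$,
\begin{equation}\label{eq:linear}
I_n[\Psi\tilde X_n](w)-I_n[\tilde Y](w)=\frac1n\sum_{i=1}^n\big(\psi_n(X_i)-\E[\psi_n(X)]\big)+I_n[\varrho_n](w).
\end{equation}
By \eqref{eq:gamma}, $\E[|I_n[\varrho_n](w)|{\bf 1}_{A_n}]=o(n^{-1/2})$. We claim that $\psi_n(X)$ converges in $L^2$ to some $\psi(X)$.

Apply formula \eqref{eq:conv} to the constant random variable $x\ge0$. It shows that $I_n[e_x](w)$ is bounded by $e^{c(w-x)}\|K\|_1$ and converges as $n\to\infty$. If $g\in\mathcal M$ is the transform of $\mu$, then $I_n[g\,e_x](w)=\int I_n[e_{x+v}](w)\,\mu({\rm d}v)$ is therefore bounded uniformly in $n$ and $x\geq0$, and converges for each $x$. This settles the term involving $b$, and also the term involving $a$ when $a\in\mathcal M$.

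In the other case of (A5), Lemma \ref{lem:sieve} and \eqref{eq:gamma} bound the $L^2$-norm of $I_{n,j}[a\,e_X](w)$ by $CQ_X(2^{-j})^{1/2}$, which is summable in $j$. Each of these blocks does not depend on $n$ once $\sqrt n\ge2^{j+1}$. This proves the claim.

The average in \eqref{eq:linear} thus equals $n^{-1}\sum_i(\psi(X_i)-\E[\psi(X)])$ up to a term of $L^2$-norm $o(n^{-1/2})$. Both assertions now follow from (A1), Lemma \ref{lem:bias} and the central limit theorem. The limiting variance is $\Var[\Re\psi(X)]$.
\end{proof}

\begin{remark}\label{rem:sharp}
The gain does not come from the taper. Replace $\chi$ in $\gamma_n$ by the indicator of $[-1,1]$, and impose the smoothness condition of \cite{dBM}. Then $\beta_n(w)=O(n^{-1/2})$ by \cite[Lemma 3]{dBM}, inequality \eqref{eq:gamma} is unchanged, and $|I_n[e_x](w)|\le Ce^{c(w-x)}$ because the sine integral is bounded. So Theorem \ref{thm:main}(i) and the risk bound of Theorem \ref{thm:diff} also hold for the sharply truncated integral.
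\end{remark}

\section{Optimality of the rates}\label{sec:lower}
Both lower bounds use Le Cam's two-point inequality: for probability measures $P,P'$, numbers $t,t'$ and any statistic $T$,
\begin{equation}\label{eq:lecam}
\int|T-t|\DD P+\int|T-t'|\DD P'\ge|t-t'|\int\min({\rm d}P,{\rm d}P').
\end{equation}
They also use the functions $H_{x,l}$ of Lemma \ref{lem:spike}. These have height $l$ at $x$, while the Laplace transforms of their derivatives are bounded uniformly in $l$.

\begin{theorem}\label{thm:lower1}
Let $w_0>0$, and let $\mathcal X$ consist of the Bernoulli random variables. There is a mapping $\Psi$ satisfying (A4) such that, for every $X\in\mathcal X$, (A1) and (A3) hold with $Z_n=0$, and $F^Y$ is twice continuously differentiable on $[0,\infty)$. Moreover, for every sequence of estimators $\hat F_n(w)$, Borel in $w$ and the sample, the following holds.
\begin{itemize}
\item[(i)] For some $X\in\mathcal X$ and all $w$ in a set of positive Lebesgue measure,
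\[ \limsup_{n\to\infty}\frac{\E|\hat F_n(w)-F^Y(w)|}{n^{-1/2}\log\log n}>0. \]
\item[(ii)] For some $X\in\mathcal X$,
\[ \limsup_{n\to\infty}\frac{\E|\hat F_n(w_0)-F^Y(w_0)|}{n^{-1/2}\log n}>0. \]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Step 1.} We construct $\Psi$. For $k\ge1$ put
\[ l_k:=\lfloor\log_2k\rfloor,\qquad x_k:=w_0k2^{-l_k}\in[w_0,2w_0),\qquad H_k:=H_{w_0,k}+H_{x_k,l_k}. \]
For $\omega\in\{0,1\}^{\N}$ and $v\ge0$ define
\[ \theta(\omega):=\frac14+\sum_{k\ge1}\omega_k8^{-k},\qquad F_{\theta(\omega)}(v):=1-e^{-v}+\varepsilon\sum_{k\ge1}\omega_k8^{-k}H_k(v). \]
By Lemma \ref{lem:spike} the last series converges in $C^2$ and is supported in $[w_0/2,5w_0/2]$. For small $\varepsilon>0$, each $F_{\theta(\omega)}$ is therefore the distribution function of a random variable $Y_{\theta(\omega)}$.

If $\omega$ and $\omega'$ first differ at index $k$, then $|\theta(\omega)-\theta(\omega')|\ge\frac678^{-k}$, whereas the transforms of the corresponding $Y$ differ by at most $C\varepsilon8^{-k}$. For small $\varepsilon$ we thus have
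\begin{equation}\label{eq:liptheta}
|\tilde Y_\theta(s)-\tilde Y_{\theta'}(s)|\le|\theta-\theta'|
\end{equation}
on the compact range of $\theta(\cdot)$. Extend $\theta\mapsto F_\theta$ to $[0,1]$, linearly across the gaps of this range and by constants on the two outer intervals. This preserves \eqref{eq:liptheta}, and each $F_\theta$ is a $C^2$ distribution function on $[0,\infty)$.

Let $X_\theta$ be Bernoulli with mean $\theta$, and set $\Psi\tilde X_\theta:=\tilde Y_\theta$. Since $|\tilde X_\theta(s)-\tilde X_{\theta'}(s)|\ge(1-e^{-c})|\theta-\theta'|$, (A4) holds. Empirical laws are again Bernoulli, so (A1) and (A3) hold with $A_n$ the sure event and $Z_n=0$.

{\bf Step 2.} Let $n_k:=64^k/16$, and let $r_k(\omega,w)$ be the risk of $\hat F_{n_k}(w)$ when $X=X_{\theta(\omega)}$. Let $\omega^k$ be $\omega$ with its $k$th digit flipped. The Kullback--Leibler divergence between the laws of the sample under $\omega$ and $\omega^k$ is at most $\frac{16}3n_k64^{-k}=\frac13$. By Pinsker's inequality their total variation distance is below $\frac12$, so \eqref{eq:lecam} gives
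\[ r_k(\omega,w)+r_k(\omega^k,w)\ge\tfrac12\varepsilon8^{-k}H_k(w). \]
Let $\omega$ now consist of independent fair digits. Flipping a digit preserves its law. For all $k$ and $w$, the inequality
\begin{equation}\label{eq:bad}
\sqrt{n_k}\;r_k(\omega,w)\ge\varepsilon H_k(w)/16
\end{equation}
therefore holds with probability at least $\frac12$. By Fatou's lemma, along any fixed infinite set of indices $k$ it holds infinitely often with probability at least $\frac12$.

{\bf Step 3.} We have $H_k(w_0)\ge k$ and $\log n_k\sim k\log64$, which proves (ii). For (i), fix $w\in[w_0,2w_0)$ and consider the indices $k=\lfloor2^lw/w_0\rfloor$, $l\in\N$. They satisfy $l_k=l$ and $|w-x_k|\le2^{-l}w_0$. Hence $H_k(w)\ge l-1$, while $\log\log n_k\sim l\log2$. So for each such $w$ the upper limit in (i) is positive with probability at least $\frac12$. By Fubini's theorem there is an $\omega$ for which it is positive on a set of measure at least $w_0/2$.
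\end{proof}

\begin{remark}
Add an independent uniform variable on $[0,1)$ to each Bernoulli observation, and put $\Psi\tilde X':=\tilde Y_{\PP(X'\ge1)}$ for every nonnegative $X'$. Then $X$ has a bounded density, (A3) holds with $Z_n$ the absolute error of a sample proportion, and Steps 2 and 3 are unchanged. So (A4) cannot be replaced by (A3) in Theorem \ref{thm:lip}, whatever the estimator.
\end{remark}

The next result shows that the factor $R_n(X)$ in Theorem \ref{thm:lip} has the right order.

\begin{theorem}\label{thm:lower2}
Let $w>0$. There are positive constants $c_1,C_1,n_0$ with the following property. For $n\ge n_0$ and $C_1\sqrt{\log n}\le r\le\log n$, there are a finite collection $\mathcal X=\mathcal X_0$ and a mapping $\Psi$ such that (A4) holds with $\kappa_2=1$, every $X\in\mathcal X$ satisfies $R_n(X)\le r$ and (A2) with $\kappa_0=2$, and every estimator $\hat F_n(w)$ satisfies
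\[ \max_{X\in\mathcal X}\E|\hat F_n(w)-F^Y(w)|\ge c_1n^{-1/2}r. \]
\end{theorem}
\begin{proof}
We build two families of laws whose transforms stay apart at every frequency, although suitable mixtures of them cannot be told apart. Let $N$ be a multiple of $4$ with $4\le N\le n^{1/20}$, and put
\[ \eta:=(\log N)^{-1/2},\qquad\tau:=\log n. \]
Throughout, $n$ is large, and all estimates are uniform in $N$.

{\bf Step 1.} We define the laws. On $\Z_N:=\Z/N\Z$ let $\phi_0(\nu):=1$ and $\phi_{N/2}(\nu):=(-1)^\nu$. For $0<k<N/2$ let $\phi_k(\nu):=\sqrt2\cos(2\pi k\nu/N)$ if $k$ is even, and $\phi_k(\nu):=\sqrt2\sin(2\pi k\nu/N)$ if $k$ is odd. The functions $g_k(\nu,\sigma):=\sigma\phi_k(\nu)$, $0\le k\le N/2$, are centered and orthonormal under the uniform law on $\Z_N\times\{-1,1\}$. For $i\in\{0,1\}$ let
\[ \Gamma_i:=\eta(2\Z+i)\cap[-\tau,\tau],\qquad\Theta_i:=\Gamma_i^{N/2+1}. \]
For $\theta\in\Theta_0\cup\Theta_1$ we have $|\theta\cdot g|\le2N\tau\le\sqrt n/2$. Hence
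\[ p_\theta:=\frac1{2N}\big(1+n^{-1/2}\,\theta\cdot g\big) \]
is a probability mass function bounded by $1/N$.

To generate $X_\theta$, first draw $U=(\nu,\sigma)$ from $p_\theta$. If $\sigma=1$, then for each integer $l\equiv\nu\pmod N$ let $X_\theta$ equal $v_l:=1+l/(N\tau^2)$ with probability
\[ \sinc^2(\pi l/N)\;\chi\big(l/(N\tau^2)\big)\;e^{c(v_l-2)},\qquad\text{where }\sinc(x):=\frac{\sin x}x. \]
These numbers vanish unless $0<v_l<2$. Their sum is at most one, because $\sum_{k\in\Z}\sinc^2(\pi(x+k))=1$. In all remaining cases, including $\sigma=-1$, let $X_\theta$ be uniform on $[n,2n]$. The passage from $U$ to $X_\theta$ does not involve $\theta$.

{\bf Step 2.} We bound $R_n(X_\theta)$. The atoms have mass at most $1/N$ and spacing $1/(N\tau^2)$, so $Q_{X_\theta}(u)\le2\tau^2u+1/N$. When $2^{j/2}\ge2\tau^2$ this gives $q_j\le2^{-j/2}+1/N$, and hence $\log(e/q_j)\ge\min\{\frac j2\log2,\log N\}$. So, for an absolute constant $C_2\ge1$,
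\begin{equation}\label{eq:Rbound}
R_n(X_\theta)\le C\big(\log\tau+\sqrt{\log n}+\eta\log n\big)\le C_2\,\eta\log n.
\end{equation}

{\bf Step 3.} We show that, for all $\theta\in\Theta_0$, $\theta'\in\Theta_1$ and $y\in\R$,
\begin{equation}\label{eq:sep}
|\tilde X_\theta(s)-\tilde X_{\theta'}(s)|\ge\zeta:=\frac{e^{-2c}\eta}{8\sqrt n}.
\end{equation}
Expand $d(l):=\sum_k(\theta_k-\theta_k')\phi_k(l)$ as $\sum_{k\in\Z_N}\hat d_ke^{2\pi\I kl/N}$. Every $\theta_k-\theta'_k$ is an odd multiple of $\eta$, so $\eta/\sqrt2\le|\hat d_k|\le2\tau$ for all $k$. Moreover, $\hat d_k$ is real for even $k$ and purely imaginary for odd $k$; here we use that $N/2$ is even.

The periodic tent function $\max\{0,1-{\rm dist}(u,N\Z)\}$ has Fourier coefficients $N^{-1}\sinc^2(\pi l/N)$. Therefore
\[ \Xi(u):=\frac1N\sum_{l\in\Z}d(l)\,\sinc^2(\pi l/N)\,e^{-2\pi\I lu/N} \]
is the $N$-periodic function that equals $\hat d_k$ at each integer $k$ and is linear in between. It is $4\tau$-Lipschitz. Since consecutive values are perpendicular, $|\Xi|\ge\eta/2$ everywhere.

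Writing $\chi(t)=\int K(x)e^{\I tx}\DD x$, we obtain
\[ \tilde X_\theta(s)-\tilde X_{\theta'}(s)=\frac{e^{-2c-\I y}}{2\sqrt n}\int K(x)\,\Xi\Big(\frac{y-x}{2\pi\tau^2}\Big)\DD x+O(e^{-cn}). \]
The integral differs from $\Xi(y/(2\pi\tau^2))$ by at most $C/\tau$. This is $o(\eta)$, because $\eta\ge\tau^{-1/2}$. Inequality \eqref{eq:sep} follows.

{\bf Step 4.} Give $\theta\in\Theta_i$ prior weight proportional to $e^{-|\theta|^2/2}$, and let $P_i$ be the resulting mixture law of $n$ draws $U_1,\dots,U_n$ from $p_\theta$. We show that $\int\min({\rm d}P_0,{\rm d}P_1)$ is at least a positive absolute constant.

Put $W:=n^{-1/2}\sum_{t=1}^ng(U_t)$ and $V:=n^{-1}\sum_{t=1}^ng(U_t)g(U_t)^\top$. Under $p_\theta$, the mean of $W$ is $\theta$ and the mean of $V$ is the identity matrix. Let $\mathcal G$ be the event that $\max_k|W_k|\le3\tau/2$ and that every entry of $V$ is within $n^{-1/4}$ of that of the identity. By Hoeffding's inequality, for every $\theta$,
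\[ \PP(\mathcal G^{\mathfrak c})\le2Ne^{-\tau^2/16}+2N^2e^{-\sqrt n/8}\le\tfrac12. \]
On $\mathcal G$, the log-likelihood ratio with respect to the uniform law is
\[ \theta\cdot W-\tfrac12\theta^\top V\theta+O\big((N\tau)^3n^{-1/2}\big)=\theta\cdot W-\tfrac12|\theta|^2+o(1), \]
uniformly in $\theta$. So on $\mathcal G$ the density of $P_i$ with respect to the uniform law is
\begin{equation}\label{eq:mixture}
(1+o(1))\prod_{k=0}^{N/2}e^{W_k^2/4}\;\frac{\sum_{t\in\Gamma_i}e^{-(t-W_k/2)^2}}{\sum_{t\in\Gamma_i}e^{-t^2/2}}.
\end{equation}
For $\alpha\in\{\frac12,1\}$ and $x\in\R$, Poisson summation gives
\[ \Big|2\eta\sqrt{\alpha/\pi}\sum_{t\in\eta(2\Z+i)}e^{-\alpha(t-x)^2}-1\Big|\le2\sum_{l\ge1}e^{-\pi^2l^2/(4\eta^2)}=2\sum_{l\ge1}N^{-\pi^2l^2/4}\le2N^{-2}. \]
If $|x|\le3\tau/4$, restricting the sum to $\Gamma_i$ adds an error of at most $Ce^{-\tau^2/32}\le N^{-2}$. Each of the at most $2N$ sums in \eqref{eq:mixture} is thus within a factor $1\pm3N^{-2}$ of a number that does not depend on $i$. Hence ${\rm d}P_1/{\rm d}P_0$ is bounded below on $\mathcal G$ by a positive absolute constant. As $P_0(\mathcal G)\ge\frac12$, the claim follows.

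{\bf Step 5.} Take $w_0=w$ in Lemma \ref{lem:spike}, and let $l:=\lfloor\frac14\log_2n\rfloor$. Let $Y_0$ and $Y_1$ have distribution functions $1-e^{-v}$ and $1-e^{-v}+\varepsilon\zeta H_{w,l}(v)$. For a small $\varepsilon>0$ depending only on $w$, both have densities with values in $[0,2]$, and $|\tilde Y_0-\tilde Y_1|\le\zeta$. Define $\Psi\tilde X_\theta:=\tilde Y_i$ for $\theta\in\Theta_i$. By \eqref{eq:sep}, $\Psi$ is well defined and satisfies (A4) with $\kappa_2=1$.

Any estimator is a randomized function of $U_1,\dots,U_n$. By Step 4 and \eqref{eq:lecam}, its maximal risk is at least a constant times $\varepsilon\zeta l$, and hence at least a constant times $n^{-1/2}\eta\log n$.

It remains to choose $N$. Let $C_1:=5C_2$ and $x:=(C_2r^{-1}\log n)^2$, so that $1\le x\le\frac1{25}\log n$. Let $N$ be the smallest multiple of $4$ with $N\ge e^x$. Then $N\le e^x+4\le\min\{e^{2x},n^{1/20}\}$, and so $r/\sqrt2\le C_2\eta\log n\le r$. With \eqref{eq:Rbound}, this completes the proof.
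\end{proof}

\section{Applications}\label{sec:appl}
We verify (A5) in the two applications of \cite{dBM}. In both, $X$ is compound Poisson. By $\Log$ we mean the continuous logarithm along the segment $|y|\le\sqrt n$ that is real at $y=0$. We let $E_n$ be the event that the formula given for $\Psi\tilde X_n$ is well defined on this segment, and write $z_n:=\tilde X_n/\tilde X-1$.

\subsection{Workload estimation in an M/G/1 queue}
Consider a queue with arrival rate $\lambda$, generic service time $B$ and load $\rho=\lambda\E[B]\in(0,1)$. Let $X$ be the work that arrives during $\delta$ time units, and let $Y$ be the stationary workload. The Pollaczek--Khinchine formula and its empirical version read
\[ \tilde Y(s)=\frac{s(1-\rho)}{s+\delta^{-1}\Log\tilde X(s)},\qquad(\Psi\tilde X_n)(s)=\frac{s(1-\rho_n)}{s+\delta^{-1}\Log\tilde X_n(s)},\qquad\rho_n:=\frac1{n\delta}\sum_{i=1}^nX_i. \]

\begin{theorem}\label{thm:mg1}
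If $\E[B^2]<\infty$, then $\E|F_n^Y(w)-F^Y(w)|=O(n^{-1/2})$ for every $w>0$.
\end{theorem}
\begin{proof}
$\rhd$ Assumption (A2). The law of $Y$ is that of a geometric sum of variables with density $\PP(B>x)/\E[B]$. It therefore has a bounded density on $(0,\infty)$, and (A2) holds at every $w>0$.

$\rhd$ Assumptions (A1) and (A5). The function $g(s):=\tilde Y(s)/(s\delta(1-\rho))$ belongs to $\mathcal M$, since $1/s$ does. Choose $\varepsilon\in(0,\frac12]$ with $\varepsilon\sup_y|g(s)|\le\frac14$, and let $A_n:=\{\sup_{|y|\le\sqrt n}|z_n(s)|\le\varepsilon\}$. On $A_n$ we have $|g\log(1+z_n)|\le\frac12$. Lemma \ref{lem:cp} then shows that $A_n\subset E_n$, that (A1) holds, and that on $A_n$
\[ \Psi\tilde X_n=\frac{1-\rho_n}{1-\rho}\cdot\frac{\tilde Y}{1+g\log(1+z_n)}=\tilde Y-g\tilde Yz_n-\frac{\tilde Y}{1-\rho}(\rho_n-\rho)+O\big(|z_n|^2+|\rho_n-\rho|^2\big). \]
The remainder has mean $O(1/n)$, uniformly in $y$. So (A5) holds with $h(x)=x/\delta$, $a=-g\tilde Y/\tilde X\in\mathcal M$ and $b=-\tilde Y/(1-\rho)$, and Theorem \ref{thm:diff} applies.
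\end{proof}

Besides removing the logarithm from \cite[Theorem 2]{dBM}, this removes its smoothness hypothesis, which fails for instance when service times are deterministic.

\subsection{Decompounding}
Let $X$ be the sum of a Poisson number, with mean $\lambda>0$, of independent copies of $Y>0$. Put $p:=\PP(X=0)=e^{-\lambda}$, and let $p_n$ be the fraction of observations equal to zero. Here $\Psi\tilde X_n=1-\Log\tilde X_n/\log p_n$. For other estimators the rate $n^{-1/2}$ is known in this model \cite{BG,Coca}. The next result shows that the logarithm and the moment condition in \cite[Theorem 3]{dBM} are not needed for the plug-in estimator either.

\begin{theorem}\label{thm:decomp}
If (A2) holds, then $\E|F_n^Y(w)-F^Y(w)|=O(n^{-1/2})$.
\end{theorem}
\begin{proof}
Let $A_n$ be the event that $\sup_{|y|\le\sqrt n}|z_n(s)|\le\frac12$ and $|p_n-p|\le p(1-p)/2$. Lemma \ref{lem:cp} and Chebyshev's inequality give (A1). On $A_n$,
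\[ \Psi\tilde X_n=1-\frac{\lambda(\tilde Y-1)+\log(1+z_n)}{\log p_n}=\tilde Y+\frac{z_n}\lambda+\frac{\tilde Y-1}{\lambda p}(p_n-p)+O\big(|z_n|^2+|p_n-p|^2\big). \]
So (A5) holds with $h={\bf 1}_{\{0\}}$, $a=1/(\lambda\tilde X)\in\mathcal M$ and $b=(\tilde Y-1)/(\lambda p)$, and Theorem \ref{thm:diff} applies.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}
We now prove the five lemmas invoked above.

\begin{lemma}\label{lem:bias}
Let $Y$ be a nonnegative random variable and $f(v):=e^{-cv}F^Y(v)$ for $v\in\R$. Then
\begin{equation}\label{eq:conv}
I_n[\tilde Y](w)=e^{cw}\int f(w-x/\sqrt n)K(x)\DD x.
\end{equation}
Under (A2), $\beta_n(w)\le Ce^{cw}(\kappa_0+c)n^{-1/2}$. If $F^Y$ is differentiable at $w$, then $\beta_n(w)=o(n^{-1/2})$. In all cases $\int_0^{w_1}\beta_n(w)\DD w\le Ce^{cw_1}n^{-1/2}$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:conv} follows from $\tilde Y(s)/s=\int f(v)e^{-\I yv}\DD v$ and Fubini's theorem. Under (A2) we have $|f(v)-f(w)|\le(\kappa_0+c)|v-w|$ for all $v$, which gives the first bound. If $f'(w)$ exists, dominated convergence gives $\sqrt n\,\beta_n(w)\to e^{cw}|f'(w)\int xK(x)\DD x|=0$. Finally, $f$ has total variation at most $2$, so $\int|f(w-t)-f(w)|\DD w\le2|t|$. This gives the last bound.
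\end{proof}

The next lemma is a version of the large sieve inequality; cf.\ Donoho and Logan \cite{DL}.

\begin{lemma}\label{lem:sieve}
There is an absolute constant $C$ such that, for every probability measure $\mu$ on $\R$, $T>0$ and $b\in L^2[-T,T]$,
\[ \int\Big|\int_{-T}^Tb(y)e^{\I xy}\DD y\Big|^2\mu({\rm d}x)\le C\,T\,Q_\mu(1/T)\int_{-T}^T|b(y)|^2\DD y. \]
\end{lemma}
\begin{proof}
Call the inner integral $f(x)$, and let $K_T(x):=2TK(2Tx)$. Since $\chi(y/(2T))=1$ on $[-T,T]$, we have $f=f*K_T$. Hence $|f|^2\le\|K\|_1\,(|f|^2*|K_T|)$. Cutting $\R$ into intervals of length $1/T$ and using $|K(x)|\le C/(1+x^2)$, we get $\int|K_T(x-v)|\,\mu({\rm d}x)\le CTQ_\mu(1/T)$ for all $v$. The theorems of Fubini and Plancherel finish the proof.
\end{proof}

\begin{lemma}\label{lem:heat}
Let $G:\R^2\to\C$ be $\kappa$-Lipschitz, $L\ge\frac12$, $m\in\N$, and let $S$ be positive semidefinite with trace at most one. Put $\Phi(z):=\int G(z-v/\sqrt m)K_{L,S}(v)\DD v$. Then, with $C$ depending only on $\chi$:
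\begin{itemize}
\item[(i)] The partial derivatives of $\Phi$ of order $r\in\{1,2,3\}$ are bounded by $C\kappa e^{L^2}m^{(r-1)/2}$.
\item[(ii)] If $V_1,\dots,V_m$ are i.i.d.\ in the unit disc, with mean $z$, covariance matrix $\Sigma$ and average $\bar V$, then
\[ |\E[\Phi(\bar V)]-G(z)|\le\frac{C\kappa}{L\sqrt m}+C\kappa e^{L^2}\Big(\frac{\|S-\Sigma\|}{\sqrt m}+\frac1m\Big). \]
\end{itemize}
\end{lemma}
\begin{proof}
(i) A Schwartz function $f$ on $\R^2$ with Fourier transform $\hat f$ satisfies $\|f\|_1\le C\|(1+|v|^2)f\|_2\le C\|(1-\Delta)\hat f\|_2$, where $\Delta$ is the Laplacian. By \eqref{eq:kernel}, the derivatives of $K_{L,S}$ of order at most two thus have $L^1$-norm at most a fixed polynomial in $L$ times $e^{L^2/2}$, and hence at most $Ce^{L^2}$. Now let one derivative fall on $G$ and the other $r-1$ on the kernel.

(ii) Let $N_1,\dots,N_m$ be i.i.d.\ centered Gaussian vectors with covariance $S$, independent of the $V_i$, with average $\bar N$. Convolution with the law of $\sqrt m\bar N$ cancels the factor $e^{\xi^\top S\xi/2}$ in \eqref{eq:kernel}, so
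\[ \E[\Phi(z+\bar N)]=\int G(z-v/\sqrt m)\,L^2K_{1,0}(Lv)\DD v. \]
Since $\int K_{1,0}=1$, this is within $C\kappa/(L\sqrt m)$ of $G(z)$.

To compare $\E[\Phi(\bar V)]$ with $\E[\Phi(z+\bar N)]$ we use Lindeberg's method. Replace the summands $(V_i-z)/m$ by $N_i/m$ one at a time, and expand $\Phi$ to second order. The first-order terms have mean zero. By (i), each of the $m$ replacements changes the expectation by at most
\[ C\kappa e^{L^2}\big(m^{1/2}\,\|S-\Sigma\|\,m^{-2}+m\cdot m^{-3}\big). \]
Summing these bounds proves (ii).
\end{proof}

\begin{lemma}\label{lem:spike}
Fix $w_0>0$. For $x\in[w_0,2w_0]$ and integers $l\ge0$, let
\[ H_{x,l}(v):=\sum_{j=1}^l\chi\big(2^j(v-x)/w_0\big). \]
This function is smooth, nonnegative and supported in $[w_0/2,5w_0/2]$. It satisfies $H_{x,l}(x)=l$, and $H_{x,l}(v)\ge l-1$ for $|v-x|\le2^{-l}w_0$. With $C$ depending only on $w_0$ and $\chi$,
\[ |H_{x,l}'|\le C2^l,\qquad|H''_{x,l}|\le C4^l,\qquad\sup_{y\in\R}\Big|\int_0^\infty e^{-sv}H'_{x,l}(v)\DD v\Big|\le C. \]
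\end{lemma}
\begin{proof}
Only the last bound is not immediate. Let $f_j$ be the $j$th summand. Integrating by parts in either direction gives
\[ \Big|\int e^{-sv}f_j'(v)\DD v\Big|\le\min\big\{|s|\,\|f_j\|_1,\ \|f_j''\|_1/|s|\big\}\le C\min\big\{|s|2^{-j},\ 2^j/|s|\big\}. \]
The sum of the last minimum over $j$ is at most $4$.
\end{proof}

\begin{lemma}\label{lem:cp}
Let $\tilde X=\exp(\lambda'(\tilde B-1))$ for some $\lambda'>0$ and nonnegative $B$, and let $z_n:=\tilde X_n/\tilde X-1$. Then $1/\tilde X\in\mathcal M$ and $\E|z_n(s)|^2\le e^{4\lambda'}/n$. For $0<\varepsilon\le\frac12$, the event $\{\sup_{|y|\le\sqrt n}|z_n(s)|\le\varepsilon\}$ has probability $1-O(n^{-1/2})$. On this event, $\Log\tilde X_n=\lambda'(\tilde B-1)+\log(1+z_n)$, with the principal logarithm.
\end{lemma}
\begin{proof}
The exponential series shows that $1/\tilde X=\exp(\lambda'(1-\tilde B))$ lies in $\mathcal M$, and its modulus is at most $e^{2\lambda'}$. This gives the first two claims. Both $\tilde X_n$ and $\tilde X$ are $c^{-1}$-Lipschitz in $y$, because $xe^{-cx}\le1/c$. So the event occurs if $|\tilde X_n-\tilde X|\le\varepsilon e^{-2\lambda'}/2$ on a suitable grid of $O(\sqrt n)$ points. By Chebyshev's inequality this fails with probability $O(1/n)$ at each point. Finally, both sides of the last identity are continuous logarithms of $\tilde X_n$ that are real at $y=0$.
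\end{proof}

\section{Discussion, concluding remarks}\label{sec:disc}
The logarithm in \cite{dBM} counts the dyadic frequency blocks below $\sqrt n$, each of which can contribute an error of order $n^{-1/2}$. Theorem \ref{thm:main} rests on the fact that a high block can contribute that much only for a small set of $w$. Theorem \ref{thm:lower1} shows that these small sets can move with $n$ and return to every point of an interval infinitely often, which produces the iterated logarithm. In Theorem \ref{thm:lip} the same sieve inequality is used, with the law of $X$ in the role of the measure on $w$.

The results have two limitations. The exceptional set in Theorem \ref{thm:main} depends on $X$ and $\Psi$, so a guarantee at one specific threshold beyond part (iii) has to come from Theorem \ref{thm:lip} or \ref{thm:diff}. Also, the models in Theorem \ref{thm:lower2} depend on $n$. That theorem identifies the worst-case risk under the constraint $R_n(X)\le r$, but it does not decide whether the factor $\sqrt{\log n}$ is needed when the density of $X$ is bounded by a fixed constant.

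\end{document}
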